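# A uniform limit theorem for U and V statistics with arbitrary kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** We extend Kolmogorov's uniform limit theorem from sums to U and V statistics of any fixed order $k$ based on $n$ i.i.d. observations. Every such statistic is within $C_kn^{-1/4}$, in Kolmogorov distance, of an accompanying statistic of the same order computed from a Poisson sample. The kernel may be any real measurable function and may depend on $n$. No moment, nondegeneracy or normalization condition is needed. For every $k\ge2$ the rate $n^{-1/4}$ is optimal among accompanying statistics, whereas sums admit the rate $n^{-1/3}$. The proof rests on a sharp self-normalized anticoncentration inequality. We apply the result to weighted local linear estimators of the conditional variance, skewness, kurtosis and a nonparametric $R^2$, and to the bootstrap.

**Keywords** U statistics · V statistics · Uniform limit theorem · Accompanying laws · Anticoncentration

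## 1 Introduction

Many kernel based estimators and tests in econometrics are U or V statistics whose kernel changes with the sample size $n$. Powell, Stock and Stoker (1989) give a second moment condition under which such a U statistic can be replaced by its projection, and Martins-Filho and Yao (2006) do the same for V statistics. Other approximations are needed when the projection does not dominate. Hall (1984) and de Jong (1990) obtain normal limits for degenerate kernels, and Döbler (2023) bounds the error in Kolmogorov distance. Jammalamadaka and Janson (1986) obtain infinitely divisible limits. Bhattacharya, Mukherjee and Mukherjee (2021) and Herry, Malicet and Poly (2024) describe the possible limits of certain classes of random polynomials. Each of these results needs moment conditions, a particular regime, or a normalization under which the statistic converges.

For sums there is an approximation that needs none of these. Kolmogorov (1956) proved that the distribution function of a sum of $n$ i.i.d. variables is within $Cn^{-1/5}$ of an infinitely divisible one, whatever the law of the summands. Le Cam (1965) reached the rate $n^{-1/3}$ with the *accompanying laws*. For $\sum_{i\le n}\psi(Z_i)$ these are the laws of

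$$\sum_{i=1}^N\psi(Z_i)+(n-N)a,\tag{1}$$

where $N$ is Poisson with mean $n$ and $a$ is a centering constant. Arak showed that the best rate over all infinitely divisible laws is $n^{-2/3}$ (see Arak and Zaitsev 1988). Poisson samples have been used for square integrable U statistics since Dynkin and Mandelbaum (1983). We know of no approximation that is uniform over all kernels, even for order two.

In this paper we prove such a theorem for every fixed order, and we find the exact rate for accompanying laws. It is $n^{-1/4}$ for all orders $k\ge2$. Two difficulties have no counterpart for sums. First, centering by integration against a product measure, as in Hoeffding's decomposition, can fail for every choice of that measure. We center instead with U statistics of a pilot sample. Second, the classical proofs use concentration functions of sums. We replace them by an inequality saying that a statistic is rarely closer to a threshold than the change caused by redrawing a few observations, even if the threshold depends on the new observations.

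The closest earlier inequalities are Kane's (2014) bound on the sensitivity of polynomial threshold functions and the Littlewood–Offord bound of Meka, Nguyen and Vu (2016). Both concern a single threshold and lose logarithmic factors. Recent preprints remove these factors, by commutator arguments on the discrete cube (OpenAI 2026) and by influence bounds for rational functions (Grebennikov 2026). We cite these two from memory. Our Lemma 1 owes its starting point to them, but no proof below relies on them.

Section 2 contains the uniform limit theorem and its proof. Section 3 gives applications in regression, and Sect. 4 concludes.

## 2 Uniform approximation of U and V statistics

Let $Z_1,Z_2,\dots$ be i.i.d. in a measurable space $\mathcal Z$, let $n\ge k\ge1$, and write $[n]=\{1,\dots,n\}$. A *statistic of order $k$* is

$$T_n=\sum_{I\subset[n],\,|I|=k}\psi(Z_I),\tag{2}$$

where $\psi:\mathcal Z^k\to\mathbb R$ is symmetric and measurable. Both $\psi$ and the law of $Z_1$ may depend on $n$. U statistics of order at most $k$ have this form. So do V statistics: group their terms by the set of distinct indices, and spread each group evenly over the $k$-sets containing that set.

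A *centering* is a symmetric probability measure $Q$ on $\mathcal Z^k$ with finite support. Let $N$ be Poisson with mean $n$ and independent of the $Z_i$. The *accompanying statistic* is

$$T_n^Q=\sum_{j=0}^k\binom{n-N}{j}\sum_{I\subset[N],\,|I|=k-j}\int\psi(Z_I,w_1,\dots,w_j)\,dQ(w),\tag{3}$$

where $\binom mj=m(m-1)\cdots(m-j+1)/j!$ for every real $m$. It equals $T_n$ when $N=n$, and for $k=1$ it is (1). Put

$$\rho(X,Y)=\sup_t|P(X\le t)-P(Y\le t)|,\qquad d(Q)=\sup_tP\big(1\{T_n\le t\}\ne1\{T_n^Q\le t\}\big),$$

so that $\rho(T_n,T_n^Q)\le d(Q)$.

The *pilot sample* $W=(W_1,\dots,W_M)$ consists of $M=4k\lceil\sqrt n\rceil$ further independent copies of $Z_1$. Let $\hat Q$ be the law of $k$ draws without replacement from $W$. Throughout, $C,c$ are positive absolute constants and $C_k,c_k$ are positive constants depending only on $k$. Their values may change between lines.

**Theorem 1** *(a) For every law of $Z_1$ and every kernel $\psi$,*

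$$E\,d(\hat Q)\le C_kn^{-1/4}.$$

*In particular, some nonrandom centering $Q$ satisfies $\rho(T_n,T_n^Q)\le C_kn^{-1/4}$.*

*(b) For every $k\ge2$ and all sufficiently large $n$ there is a statistic of order $k$, with observations uniform on $\{-1,1\}$, such that $\rho(T_n,T_n^Q)\ge cn^{-1/4}$ for every centering $Q$. This remains true for random centerings independent of $N$ and the $Z_i$.*

Drawing without replacement matters. Let $Z_1$ be uniform on $n^3$ points and $\psi(z_1,z_2)=1\{z_1=z_2\}$. Then $P(T_n=0)\ge1-1/n$. For any product centering $Q=\nu\otimes\nu$, however, $T_n^Q>0$ whenever $N\le n-2$, so $\rho(T_n,T_n^Q)\ge1/2-o(1)$.

### 2.1 An anticoncentration inequality

We begin on the cube $\Omega=\{-1,1\}^L$, with $x$ uniform on $\Omega$. The Walsh functions are $\chi_B(x)=\prod_{b\in B}x_b$. Let $x^b$ be $x$ with coordinate $b$ flipped, and put $\Delta_bf(x)=f(x^b)-f(x)$.

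Let $A_s$ be the operator that averages over redrawing each coordinate independently with probability $1-e^{-s}$, so that $A_s\chi_B=e^{-s|B|}\chi_B$. Let $S_\varepsilon$ be a random subset of $[L]$, independent of $x$, containing each element independently with probability $\varepsilon$. Write $\mathbb D=\{1,\frac12,\frac14,\dots\}$ and use the convention $0/0=0$.

The proof of the first lemma adapts Peller's (2003, Chap. 6) argument for Hankel operators of trace class. It represents noise as a rotation of operators, as in Ben Efraim and Lust-Piquard (2008).

**Lemma 1** *Let $g_1,\dots,g_K$ be real polynomials of degree at most $k$ on $\Omega$, and let $\phi_i=g_i^2/\sum_lg_l^2$. Then*

$$\sum_{i=1}^K\sum_{s\in\mathbb D}s^{-1/2}E|\phi_i-A_s\phi_i|\le Ck.\tag{4}$$

*Moreover, let $\phi$ be a sum of some of the $\phi_i$, and obtain $x'$ from $x$ by redrawing coordinates independently, each with probability at most $\delta$. Then*

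$$E(\phi(x)-\phi(x'))^2\le Ck\sqrt\delta.\tag{5}$$

*Proof* We may assume $\sum_lg_l^2>0$ everywhere, by adding a constant polynomial and letting it tend to zero. Regard functions as multiplication operators on the complex space $H=L^2(\Omega)$. Define $\Lambda\chi_B=|B|\chi_B$, and let $\Pi_a,\Pi_I,\Pi_{\le j},\Pi_{>j}$ be the spectral projections of $\Lambda$ on the indicated sets of integers. Write $\|\cdot\|_*$ for the trace norm. We use the standard fact that the trace norms of blocks with disjoint rows and disjoint columns sum to at most the trace norm of the whole matrix.

*Step 1.* Define $G:H\to H^K$ by $Gf=(g_if)_i$, and let the projections act componentwise on $H^K$. Multiplication by $g_i$ changes Walsh degrees by at most $k$. Hence $\Pi_{\le j}G-G\Pi_{\le j}$ vanishes on degrees $a\le j-k$ and $a>j+k$, and has rank at most

$$r_j=\sum_{j-k<a\le j+k}\binom La.$$

The operator $X=G(G^*G)^{-1}G^*$ is an orthogonal projection with diagonal blocks $\phi_i$. By the product rule for commutators and the identity $[\Pi,Y^{-1}]=-Y^{-1}[\Pi,Y]Y^{-1}$, the commutator $[\Pi_{\le j},X]$ has rank at most $4r_j$. Thus $\Pi_{>j}X\Pi_{\le j}$ has rank at most $4r_j$ and norm at most one. Setting $h(\phi)=\sum_j\|\Pi_{>j}\phi\Pi_{\le j}\|_*$, we obtain

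$$\sum_ih(\phi_i)\le4\sum_jr_j=8k2^L.\tag{6}$$

*Step 2.* Fix a real function $\phi$. For a function $\kappa$ on the integers put $\phi[\kappa]=\sum_{a,b}\kappa(a-b)\Pi_a\phi\Pi_b$. For $r=1,2,4,\dots$ and $p=2,3$ let

$$\kappa_{r,p}(m)=(1-|m-pr|/r)_+.$$

The function $\kappa_{r,2}+\frac12\kappa_{r,3}$ interpolates linearly the values $0,1,0$ at $r,2r,4r$. Therefore

$$1\{m\ge1\}=1\{m=1\}+\sum_r\big(\kappa_{r,2}(m)+\tfrac12\kappa_{r,3}(m)\big).\tag{7}$$

The function $r\kappa_{r,p}$ is the convolution of the indicators of two integer intervals $I,I'\subset[r/2,2r]$, each with $r$ elements. Their left endpoints are $\lfloor r/2\rfloor+1$ and $\lceil r/2\rceil$ for $p=2$, and $r+1$ and $r$ for $p=3$. Consequently

$$r\,\phi[\kappa_{r,p}]=\sum_j\Pi_{j+I}\,\phi\,\Pi_{j-I'}.$$

Fix $j$, $p$ and the residue of $\log_2r$ modulo three. The corresponding terms are blocks of $\Pi_{>j}\phi\Pi_{\le j}$ with disjoint rows and disjoint columns. It follows that

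$$\sum_rr\|\phi[\kappa_{r,p}]\|_*\le3h(\phi),\qquad\|\phi[1_{\{1\}}]\|_*\le h(\phi).\tag{8}$$

*Step 3.* Let $R_\theta Y=e^{i\theta\Lambda}Ye^{-i\theta\Lambda}$. If $Y=\phi[\kappa]$ with $\kappa$ supported in $[1,4r]$, then $\theta\mapsto R_\theta Y$ is a trigonometric polynomial of degree at most $4r$ with constant trace norm. Bernstein's inequality gives

$$\|Y-\tfrac12(R_\theta Y+R_{-\theta}Y)\|_*\le\min(2,8r^2\theta^2)\|Y\|_*.$$

By (7), this controls the part of $\phi$ with $a>b$. The part with $a<b$ is its adjoint, and the part with $a=b$ is fixed by $R_\theta$. By (8), there are numbers $y_r\ge0$ with $\sum_rry_r\le Ch(\phi)$ such that

$$\|\phi-\tfrac12(R_\theta\phi+R_{-\theta}\phi)\|_*\le\sum_r\min(1,r^2\theta^2)y_r.$$

In the basis of point masses, $e^{i\theta\Lambda}$ is a tensor power of a $2\times2$ matrix whose entries have squared moduli $\cos^2(\theta/2)$ on the diagonal and $\sin^2(\theta/2)$ off it. Choose $\theta\in(0,\pi/2)$ with $\cos\theta=e^{-s}$, so that $\theta^2\le2s$. The diagonal of $R_{\pm\theta}\phi$ is then the function $A_s\phi$. Hence

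$$2^LE|\phi-A_s\phi|\le2\sum_r\min(1,r^2s)y_r.$$

Since $\sum_{s\in\mathbb D}s^{-1/2}\min(1,r^2s)\le Cr$, inequality (6) gives (4).

For (5) we may assume $0<\delta\le1/4$. Choose $s\in\mathbb D\cap[2\delta,4\delta)$. The Walsh expansion shows that the left side of (5) increases with each redrawing probability. It is therefore at most $2E[\phi(\phi-A_s\phi)]$. As $0\le\phi\le1$, (4) gives (5). □

For a function $f$ and a set $S\subset[L]$, write $\Gamma_S=\sum_{b\in S}(\Delta_bf)^2$.

**Lemma 2** *If $f$ has degree at most $k$ and $0<\varepsilon,\lambda\le1$, then*

$$P(\Gamma_{S_\varepsilon}>\lambda^2f^2)\le C_k\lambda^{-4}\sqrt\varepsilon.$$

*Proof* Put $\phi_S=\Gamma_S/(f^2+\Gamma_S)$ and $p(\varepsilon)=E\phi_{S_\varepsilon}^2$. By Markov's inequality it suffices to prove $p(\varepsilon)\le C_k\sqrt\varepsilon$.

Consider any subcube with free coordinates $B$. On it, $Ef^4\le9^k(Ef^2)^2$ by Bonami's inequality (O'Donnell 2014, Sect. 9.1), and $E\Gamma_B\le4kEf^2$ by the Walsh expansion. The Paley–Zygmund and Markov inequalities then show that

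$$f^2\ge c_k\Gamma_B\quad\text{on a fraction at least $c_k$ of the subcube.}\tag{9}$$

Let $K\ge2$ be an integer with $K\varepsilon\le1$. Assign the coordinates independently to disjoint sets $B_1,\dots,B_K$, with probability $\varepsilon$ for each set. Put $B=B_2\cup\dots\cup B_K$ and $S=B_1\cup B$. Obtain $x'$ from $x$ by redrawing the coordinates in $B$.

Let $\mathcal E$ be the event $f(x')^2\ge c_k\Gamma_B(x')$. By (9), it has conditional probability at least $c_k$ given $x$ and the sets. Thus

$$c_kp(\varepsilon)\le E[\phi_{B_1}(x)^21_{\mathcal E}]\le2E[\phi_{B_1}(x')^21_{\mathcal E}]+2E(\phi_{B_1}(x)-\phi_{B_1}(x'))^2.$$

Given $B_1$, coordinates are redrawn independently with probabilities at most $(K-1)\varepsilon/(1-\varepsilon)\le K\varepsilon$. By (5), the last term is at most $Ck\sqrt{K\varepsilon}$.

On $\mathcal E$ we have $\phi_{B_1}\le C_k\Gamma_{B_1}/(f^2+\Gamma_S)$ at $x'$. The point $x'$ is uniform and independent of the sets, the sets are exchangeable, and $\sum_i\Gamma_{B_i}^2\le\Gamma_S^2$. So the first term on the right is at most $C_kp(K\varepsilon)/K$. We have shown that

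$$p(\varepsilon)\le\frac aKp(K\varepsilon)+a\sqrt{K\varepsilon},$$

with $a\ge1$ depending only on $k$.

Take $K=\lceil4a^2\rceil$ and put $q(\varepsilon)=p(\varepsilon)/\sqrt\varepsilon$. Then $q(\varepsilon)\le\frac12q(K\varepsilon)+a\sqrt K$ for $\varepsilon\le1/K$, and $q\le\sqrt K$ on $[1/K,1]$. Iteration gives $q\le C_k$. □

The next lemma allows a different threshold for each coordinate. This is what will permit a nonrandom centering in Theorem 1.

**Lemma 3** *If $f$ has degree at most $k$, $0<\lambda\le1$, and $t_1,\dots,t_L$ are real numbers, then*

$$\sum_{b=1}^LP\big(|\Delta_bf|>\lambda|f-t_b|\big)\le C_k\lambda^{-4}\sqrt L.$$

*Proof* Define $w_{t,\varepsilon}(x)=P\big(\Gamma_{S_\varepsilon}(x)>\lambda^2(f(x)-t)^2\mid x\big)$. We first show that

$$\max_\Omega A_sw_{t,\varepsilon}\le C_k\lambda^{-4}\sqrt{\varepsilon/s},\qquad0<s\le1.\tag{10}$$

We may assume $4\varepsilon\le s$. Put $\delta=1-e^{-s}\ge s/2$. Fix a point of $\Omega$ and redraw its coordinates in $B=S_\delta$, obtaining $y$. Form $S$ by keeping each element of $B$ independently with probability $2\varepsilon/\delta$.

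Given $y$, the coordinates belong to $B$ independently with probabilities at least $\delta/2$. They therefore belong to $S$ independently with probabilities at least $\varepsilon$. Since $\Gamma_S$ increases with $S$,

$$Ew_{t,\varepsilon}(y)\le P\big(\Gamma_S(y)>\lambda^2(f(y)-t)^2\big).$$

Conditionally on $B$, apply Lemma 2 to $f-t$ on the subcube with free coordinates $B$. This proves (10).

Every function satisfies $\phi=A_1\phi+\sum_{s\in\mathbb D,\,s<1}A_s(\phi-A_s\phi)$, and $A_s$ is self-adjoint. Hence (10) gives

$$E[w_{t,\varepsilon}\phi]\le C_k\lambda^{-4}\sqrt\varepsilon\Big(E|\phi|+\sum_{s\in\mathbb D}s^{-1/2}E|\phi-A_s\phi|\Big).$$

For $b\in R\subset[L]$ put $\phi_b^R=(\Delta_bf)^2/\Gamma_R$. By (4), for every set $R$,

$$\sum_{b\in R}E[w_{t_b,\varepsilon}\phi_b^R]\le C_k\lambda^{-4}\sqrt\varepsilon.$$

Average this inequality over $R=S_{\varepsilon/2}$. Given $b\in R$, the set $R$ has the law of $S_{\varepsilon/2}\cup\{b\}$. Writing $v_{b,\varepsilon}(x)=E[\phi_b^{S_{\varepsilon/2}\cup\{b\}}(x)\mid x]$, we get

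$$\sum_{b=1}^LE[w_{t_b,\varepsilon}v_{b,\varepsilon}]\le C_k\lambda^{-4}\varepsilon^{-1/2}.\tag{11}$$

Let $\varepsilon_0=2^{-\lceil\log_2L\rceil}$. Let $\varepsilon_b(x)$ be the smallest $\varepsilon\in\mathbb D\cap[\varepsilon_0,1]$ such that

$$P\big(\Gamma_{S_\varepsilon}\ge(\Delta_bf)^2\mid x\big)\ge1/2.$$

It exists because $\varepsilon=1$ qualifies. Suppose that $|\Delta_bf(x)|>\lambda|f(x)-t_b|$ and $\varepsilon_b(x)=\varepsilon$. Then $w_{t_b,\varepsilon}(x)\ge1/2$. If $\varepsilon>\varepsilon_0$, minimality also gives $v_{b,\varepsilon}(x)\ge1/4$. The sum in the lemma is therefore at most

$$2\sum_bEw_{t_b,\varepsilon_0}+8\sum_{\varepsilon\in\mathbb D,\,\varepsilon>\varepsilon_0}\sum_bE[w_{t_b,\varepsilon}v_{b,\varepsilon}].$$

By Lemma 2 and (11), this is at most $C_k\lambda^{-4}(L\varepsilon_0^{1/2}+\varepsilon_0^{-1/2})\le C_k\lambda^{-4}\sqrt L$. □

We return to the statistic (2). For an integer $1\le s\le n$, let $T_n^{(s)}$ be $T_n$ with $Z_1,\dots,Z_s$ replaced by independent copies $Z_1',\dots,Z_s'$.

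**Theorem 2** *Let $\tau=\tau(Z_1',\dots,Z_s',\xi)$ be real and measurable, where $\xi$ is independent of $(Z_1,\dots,Z_n,Z'_1,\dots,Z'_s)$. For every statistic of order $k$ and every $0<\lambda\le1$,*

$$P\big(|T_n^{(s)}-T_n|>\lambda|T_n-\tau|\big)\le C_k\lambda^{-4}\sqrt{s/n}.$$

*Proof* We use the grouping device from the proof of Peres's noise stability theorem (O'Donnell 2014, Sect. 5.5). Split the sample into $L=\lfloor n/s\rfloor$ blocks $Y_1,\dots,Y_L$ of size $s$ and a remainder. Let $Y_b'$ be independent copies of the blocks. By symmetry, the probability is the same if block $b$ is redrawn and the threshold is $\tau(Y_b',\xi)$.

Exchange $Y_b$ and $Y_b'$ whenever $x_b=-1$, for an independent uniform $x\in\Omega$. This preserves the joint law. Given all observations and $\xi$, the statistic is a polynomial $f(x)$ of degree at most $k$, and redrawing block $b$ changes it by $\Delta_bf$. The threshold for block $b$ is one of the two fixed numbers $\tau(Y_b',\xi)$ and $\tau(Y_b,\xi)$. Apply Lemma 3 to each of these two families and divide by $L$. □

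For sums of random signs with $\tau=0$, the probability is of order $\sqrt{s/n}$. The dependence on $s$ and $n$ is therefore sharp.

### 2.2 Proof of Theorem 1

We use one published inequality for sampling without replacement. Let $g$ be a polynomial of degree at most $k$ in the membership indicators of a uniform $a$-subset of a $b$-set, where $1/4\le a/b\le3/4$. Then $\|g\|_4\le C_k\|g\|_2$. This is the hypercontractive form of the logarithmic Sobolev inequality of Lee and Yau (1998); see also Filmus (2016). Minkowski's inequality extends it to polynomials in three independent subsets of this kind. For these, the Paley–Zygmund inequality gives

$$P\big(|g|\ge\tfrac12|Eg|\big)\ge c_k.\tag{12}$$

*Proof of part (a).* We show that every real measurable function $\tau$ of the pilot sample satisfies

$$P\big(|T_n^{\hat Q}-T_n|>\tfrac12|T_n-\tau|\big)\le C_kn^{-1/4}.\tag{13}$$

Outside this event, $T_n-\tau$ and $T_n^{\hat Q}-\tau$ have the same sign, zero included. By right continuity, the supremum defining $d(\hat Q)$ can be restricted to rational $t$. Choosing $\tau$ as a measurable near-maximizer then proves (a).

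We may assume that $n$ is large in terms of $k$. Condition on $N$ and put

$$m=n-N,\qquad\ell=1+\lceil|m|/M\rceil,\qquad u=\ell M.$$

Then $|m|+M\le u\le|m|+2M$. The event $17u>n$ has probability at most $C/n$ by Chebyshev's inequality, so assume $17u\le n$. Form four groups of observations:

- $\mathcal G_0$ consists of $Z_1,\dots,Z_{N-16u}$;
- $\mathcal G_1$ consists of the other $16u$ observations among $Z_1,\dots,Z_N$;
- $\mathcal G_2$ is the pilot sample;
- $\mathcal G_3$ consists of $16u$ new independent observations.

For nonnegative integers with $j_1+j_2+j_3\le k$, define $\Psi_{j_1j_2j_3}$ as follows. Sum $\psi$ over all choices of $k-j_1-j_2-j_3$ observations from $\mathcal G_0$, and average it over all choices of $j_i$ observations from $\mathcal G_i$, $i=1,2,3$. Put

$$H(\alpha,\beta)=\sum_{j_1+j_2+j_3\le k}\binom\alpha{j_1}\binom\beta{j_2}\binom\gamma{j_3}\Psi_{j_1j_2j_3},\qquad\gamma=16u+m-\alpha-\beta.$$

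This is a polynomial of degree at most $k$ in $(\alpha,\beta)$, and (3) gives

$$H(16u,m)=T_n^{\hat Q}.$$

Now consider the integer nodes

$$\alpha_i=7u+\frac{2ui}k,\qquad\beta_j=\frac M4+\frac{Mj}{2k},\qquad0\le i,j\le k.$$

At each node, $6u\le\gamma\le10u$. Draw independent uniform subsets of sizes $\alpha_i,\beta_j,\gamma$ from $\mathcal G_1,\mathcal G_2,\mathcal G_3$. All three sampling fractions lie in $[1/4,3/4]$. Together with $\mathcal G_0$, the subsets contain exactly $n$ observations. Let $T_{ij}$ be the statistic (2) computed from them. Its conditional mean given all observations is $H(\alpha_i,\beta_j)$.

Applying (12) to $T_{ij}-T_n$ yields, for $0<\lambda\le1$,

$$P\big(|H(\alpha_i,\beta_j)-T_n|>\lambda|T_n-\tau|\mid N\big)\le C_kP\big(|T_{ij}-T_n|>\tfrac\lambda2|T_n-\tau|\mid N\big).$$

Condition now on the selected indices instead of the observations. Then $T_{ij}$ is obtained from $T_n$ by replacing $s$ observations with independent copies, where $1\le s\le16u+m\le17u$. Each pilot observation is either one of these copies or is used in neither statistic. Theorem 2 therefore bounds the right side by $C_k\lambda^{-4}\sqrt{u/n}$.

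Lagrange interpolation in each variable gives

$$H(16u,m)=\sum_{i,j}c_{ij}H(\alpha_i,\beta_j),\qquad\sum_{i,j}c_{ij}=1,\qquad\sum_{i,j}|c_{ij}|\le C_k\ell^k.$$

The last bound holds because $|16u-\alpha_i|\le9u$ and $|m-\beta_j|\le\ell M$, while the node spacings are $2u/k$ and $M/(2k)$. Take $\lambda=(2\sum|c_{ij}|)^{-1}$ and sum over the nodes. We obtain

$$P\big(|T_n^{\hat Q}-T_n|>\tfrac12|T_n-\tau|\mid N\big)\le C_k\ell^{4k+1/2}\sqrt{M/n}.$$

Every moment of $\ell$ is bounded uniformly in $n$, and $\sqrt{M/n}\le C_kn^{-1/4}$. This proves (13). □

*Proof of part (b).* Let $R_n=Z_1+\dots+Z_n$, and take

$$\psi(z_1,\dots,z_k)=2\binom{n-2}{k-2}^{-1}\sum_{i<j}z_iz_j,$$

so that $T_n+n=R_n^2$. Put $a=\int w_1\,dQ$, $b=\int w_1w_2\,dQ$ and $m=n-N$. Vandermonde's identity applied to (3) gives $T_n^Q=R_N^2-N+2maR_N+m(m-1)b$. Equivalently,

$$T_n^Q+n=(R_N+ma)^2+q(m),\qquad q(m)=(1-b)m+(b-a^2)m^2.$$

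Let $J=[0,\sqrt n]$ and $\pi_n=\sqrt{2/\pi}\,n^{-1/4}$. The local limit theorem gives $P(T_n+n\in J)=(1+o(1))\pi_n$. We bound the corresponding probability for $T_n^Q$. All $o(1)$ terms below are uniform in $Q$.

Since $P(|m|>n^{3/4})\le n^{-1/2}$, we may condition on a value with $|m|\le n^{3/4}$. The set $\{r\in\mathbb R:(r+ma)^2+q(m)\in J\}$ consists of at most two intervals, of total length

$$2n^{1/4}g\big(q(m)/\sqrt n\big),\qquad g(v)=\sqrt{(1-v)_+}-\sqrt{(-v)_+}.$$

Here $g\le1$ everywhere, and $g(v)\le2^{-1/2}$ when $|v|\ge1/2$. The possible values of $R_N$ have spacing two, and uniformly in $r$,

$$P(R_N=r\mid N)\le\sqrt{2/(\pi n)}\,\big(e^{-r^2/(2N)}+o(1)\big).$$

Thus $P(T_n^Q+n\in J\mid N)\le(1+o(1))\pi_n$.

Let $m\in[\sqrt n,2\sqrt n]$ be an integer. We claim that for at least one of $m$ and $-m$ this bound improves to $(0.8+o(1))\pi_n$. That is immediate if $|q(m)|$ or $|q(-m)|$ is at least $\sqrt n/2$. Otherwise, subtracting and adding these two values gives

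$$|1-b|<\tfrac12,\qquad|b-a^2|<\frac1{2\sqrt n}.$$

Then $a^2\ge1/2-o(1)$, and every $r$ in the set above satisfies $|r|\ge|ma|-2n^{1/4}$. Hence $e^{-r^2/(2N)}\le e^{-1/4}+o(1)$, which proves the claim because $e^{-1/4}<0.8$.

Each of the values $N=n\pm m$ has probability at least $c/\sqrt n$. Consequently

$$P(T_n^Q+n\in J)\le(1-c+o(1))\pi_n.$$

This bound survives averaging over $Q$. The probabilities of an interval under two laws differ by at most twice their Kolmogorov distance, which proves (b). □

### 2.3 Two consequences

Let $\mathcal D_k$ be the class of all weak limits of statistics of order $k$ as the sample size tends to infinity, with varying kernels and laws. By Khintchine's theorem, $\mathcal D_1$ is the class of infinitely divisible laws. The first corollary thus extends Kolmogorov's theorem in its original form.

**Corollary 1** *The law of every U or V statistic of order $k$ based on $n\ge k$ i.i.d. observations is within $C_kn^{-1/4}$ of $\mathcal D_k$ in Kolmogorov distance.*

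*Proof* By Theorem 1, it suffices to show that the law of $T_n^Q$ belongs to $\mathcal D_k$ for nonrandom $Q$. Substitute $N=\sum_{i\le N}1$ in (3) and expand. This gives

$$T_n^Q=\sum_{j=0}^k\sum_{I\subset[N],\,|I|=j}g_j(Z_I),$$

with symmetric functions $g_j$ that do not depend on $N$. Take $n'$ independent observations, each a copy of $Z_1$ with probability $n/n'$ and an extra point $\partial$ otherwise. Set $g_j=0$ when an argument is $\partial$. The resulting statistics have order $k$, and they converge in law to $T_n^Q$ as $n'\to\infty$. □

The second corollary is a finite sample criterion for the equivalences studied by Martins-Filho and Yao (2006). Let $\omega_s$ be a conditional median of $|T_n^{(s)}-T_n|$ given $Z_1,\dots,Z_n$.

**Corollary 2** *For every statistic $T_n$ of order $k$, every real measurable function $\tilde T_n$ of the sample, and $1\le s\le n$,*

$$\rho(T_n,\tilde T_n)\le P(|\tilde T_n-T_n|>\omega_s)+C_k\sqrt{s/n}.$$

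*Proof* Suppose $|\tilde T_n-T_n|\le\omega_s$ and $1\{T_n\le t\}\ne1\{\tilde T_n\le t\}$. Then $\omega_s>0$ and $|T_n-t|\le\omega_s$. So $|T_n^{(s)}-T_n|>\frac12|T_n-t|$ with conditional probability at least $1/2$. Apply Theorem 2. □

For example, let $T_n$ be a U statistic, and let $\tilde T_n$ be the corresponding V statistic or the projection. Their distribution functions merge uniformly whenever $P(|\tilde T_n-T_n|>\omega_s)\to0$ for some $s=o(n)$. No limit law needs to exist.

## 3 Some applications in regression models

Let $Z_t=(x_t,y_t)\in\mathbb R^2$ be i.i.d., and let $\hat m$ be the local linear regression estimator with a nonnegative measurable kernel $K$ and a nonrandom bandwidth $h_n$. The statistics below are ratios of V statistics. Given finitely many such statistics, we write them in the form (2) with a common order and mark their accompanying versions, based on one pilot sample, by $\circ$. A ratio with zero denominator is set to zero.

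**Lemma 4** *Let $A_1,\dots,A_J$ be statistics of order $k$. With probability at least $1-JC_kn^{-1/4}$, $\operatorname{sgn}A_j=\operatorname{sgn}A_j^\circ$ for all $j$. In particular, any two statistics $A,B$ of order $k$ satisfy $\rho(A/B,A^\circ/B^\circ)\le C_kn^{-1/4}$.*

*Proof* The first statement is (13) with $\tau=0$. The event $A/B\le t$ is determined by the signs of $B$ and $A-tB$. Since (3) is linear in $\psi$, the second statement follows. □

### 3.1 Conditional variance, skewness, kurtosis and $R^2$

Put $K_{it}=K((x_i-x_t)/h_n)$ and

$$D_t=\sum_{i,j}K_{it}K_{jt}(x_j-x_t)(x_j-x_i),\qquad e_t=\sum_{i,j}K_{it}K_{jt}(x_j-x_t)(x_j-x_i)(y_t-y_i).$$

Here $D_t\ge0$ is the determinant of the local design matrix, and $e_t=D_t(y_t-\hat m(x_t))$ when $D_t>0$. Define the weighted residual moments $\hat\mu_r=\sum_te_t^r/\sum_tD_t^r$, and

$$\hat\sigma^2=\hat\mu_2,\qquad\hat\alpha_3=\frac{\hat\mu_3}{\hat\mu_2^{3/2}},\qquad\hat\alpha_4=\frac{\hat\mu_4}{\hat\mu_2^2},\qquad\hat\eta^2=1-\frac{\hat\mu_2}{n^{-1}\sum_t(y_t-\bar y)^2}.$$

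These are versions of the estimators of Martins-Filho and Yao (2006) for the model with constant conditional moments. The weights remove the random denominator of $\hat m$. The unweighted estimators are not of fixed order and are not covered.

After clearing denominators, $\hat\sigma^2$, $1-\hat\eta^2$, $\hat\alpha_4$ and $\hat\alpha_3^2$ are ratios $A/B$ of V statistics of orders at most $5$, $7$, $19$ and $29$. For the first three, the accompanying version is $A^\circ/B^\circ$. For $\hat\alpha_3$ it is $\operatorname{sgn}\big((\sum_te_t^3)^\circ\big)\,|A^\circ/B^\circ|^{1/2}$.

**Theorem 3** *For $n\ge29$, each of $\hat\sigma^2,\hat\alpha_3,\hat\alpha_4,\hat\eta^2$ is within $Cn^{-1/4}$ of its accompanying version in Kolmogorov distance. The constant does not depend on the law of $(x_t,y_t)$, on $K$, or on $h_n$.*

*Proof* Apply Lemma 4. For the skewness, the event $\hat\alpha_3\le t$ is determined by the signs of $\sum_ie_i^3$, $B$ and $A\pm t^2B$. The same rule determines the event for the accompanying version. □

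### 3.2 The bootstrap with independent weights

Apply Theorem 1 or Theorem 3 conditionally on the data, with the empirical distribution as the law of $Z_1$. A sample of size $n$ is then Efron's bootstrap sample. A sample of size $N$ gives the data points independent Poisson(1) multiplicities, and the pilot is a further resample of size $M$.

Thus, for every data set and every statistic of order $k$, formula (3) with independent Poisson weights reproduces Efron's bootstrap distribution within $C_kn^{-1/4}$. This holds whether or not the bootstrap is consistent.

## 4 Conclusion

We have proved a uniform limit theorem for U and V statistics of every fixed order, with no condition on the kernel or on the common law of the observations. For accompanying laws the exact rate is $n^{-1/4}$ at every order $k\ge2$. The lower bound concerns accompanying laws only. The best rate over the whole class $\mathcal D_k$, which Arak determined for $k=1$, remains open for $k\ge2$, as does the best dependence of the constant on $k$.
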